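# Unbiased Estimation of Linear Functionals in Inverse Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse regression with random design and known error density, the traditional estimator of a linear functional is unbiased but inefficient. Klaassen, Lee & Ruymgaart (2005) made it efficient by a correction that gives up unbiasedness. We ask whether this sacrifice is necessary, and determine the least variance of an unbiased estimator for every sample size. It is the information bound, with the inverse Fisher information replaced by the least variance of an unbiased estimator of location from *one* observation. For logistic errors this is the error variance, however smooth the regression function is. Among errors with a zero-free characteristic function only the normal ones admit unbiased efficient estimation, but certain nonnormal densities built from theta functions admit it too. We also find the exact order of the smallest bias compatible with efficiency.

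## 1. Introduction

When a regression function is observed through a linear operator, its Fourier coefficients and other smooth linear functionals can be estimated without bias by weighted averages of the responses. Such averages make no use of the shape of the error density. Klaassen, Lee & Ruymgaart (2005), henceforth KLR, showed that a one-step correction based on the score function attains the Hájek–Le Cam bound. Their inequalities (3.20) split the gain into two parts. The first removes the variability due to the design. The second replaces the error variance $\sigma^2$ by the inverse Fisher information $1/I$. Our question is how much of this gain is available to an estimator that remains unbiased.

Parametric experience suggests that all of it is. In the location model the Pitman estimator is unbiased and asymptotically efficient (Port & Stone (1974)). In Gaussian white noise, too, the efficient estimator of a smooth linear functional is unbiased. We will see that regression behaves differently. For unbiased estimators the place of $1/I$ is taken by a constant $\tau^2\in[1/I,\sigma^2]$ that comes from a problem with a single observation. Often $\tau^2=\sigma^2$, and then a Gauss–Markov theorem holds for all estimators, although the error density is known and not normal.

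Bounds involving $\sigma^2$ for nonlinear estimators have been obtained under other notions of unbiasedness. Hansen (2022) requires unbiasedness for a large class of error laws; see Pötscher & Preinerstorfer (2022) and Lei & Wooldridge (2022) on the strength of that requirement. Closest to our result is the bound of Godambe & Joshi (1965) in survey sampling, where the estimator must be design-unbiased for every realization of the responses. Here there is one error law, the expectation is also taken over the errors, and only very smooth regression functions need be considered. The bound can then be far below $\sigma^2$. Our starting point is the description of locally best unbiased estimators by projection on likelihood ratios, due to Barankin (1949) and Stein (1950). The new step is to compute that projection in the regression model.

Trade-offs between bias and variance in nonparametric problems are studied by Low (1995) and Derumigny & Schmidt-Hieber (2023). Higher order bias corrections for functionals are developed by Robins *et al.* (2008) and Bonhomme *et al.* (2024), and Escanciano & Terschuur (2026) examine the variance added by pairwise corrections. The lower bounds below concern the constant in a regular root-$n$ problem, and they hold for estimators of any form.

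The constant $\tau^2$ and an unbiased estimator are introduced in Section 3, and their optimality is proved in Section 4. Section 5 describes the error densities with $\tau^2=1/I$. Section 6 determines how much bias an efficient estimator must otherwise have.

**Example.** KLR consider a cable with load $f$ and shape $g$, where $-g''=f$ on $[0,1]$ and $g(0)=g(1)=0$. The operator $f\mapsto g$ has eigenfunctions and eigenvalues
$$e_k(x)=\sqrt2\sin (k+1)\pi x,\qquad \rho_k=\{\pi(k+1)\}^{-2},\qquad k\ge0. \tag{1.1}$$
Let the shape be observed at $n$ uniformly distributed points with standard logistic errors, and let $\langle f,e_0\rangle$ be the target. The information bound is $3\pi^4/n$. By the results below, an unbiased estimator has variance at least $(\pi^2/3)\pi^4/n$, and this is sharp. Over a ball of loads in $L^2$, an efficient estimator can have maximal bias $O(\delta_n)$ if and only if $n^{11/2}\delta_n\to\infty$.

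## 2. The model, the question, and assumptions

Let $\mu$ be a probability measure and let $K:L^2(\nu)\to L^2(\mu)$ be bounded, with $K\varphi_k=\rho_ke_k$ and $\rho_k>0$. Here $\varphi_0,\varphi_1,\dots$ is an orthonormal basis of $L^2(\nu)$, and $e_0,e_1,\dots$ are orthonormal in $L^2(\mu)$. The data are $n$ independent copies of $(X,Y)$, where
$$Y=g(X)+\varepsilon,\qquad g=Kf, \tag{2.1}$$
$X$ has law $\mu$, and $\varepsilon$ is independent of $X$. For a given $\varphi\ne0$ we estimate $\theta(f)=\langle f,\varphi\rangle$. We assume
$$\sup_{k,x}|e_k(x)|<\infty,\qquad \sum_k\rho_k^{-1}|\langle\varphi,\varphi_k\rangle|<\infty. \tag{2.2}$$
Then $\gamma=\sum_k\rho_k^{-1}\langle\varphi,\varphi_k\rangle e_k$ converges uniformly, and $\theta(f)=\langle g,\gamma\rangle$.

The error density $\psi$ is known, positive and twice differentiable. With $\Lambda=-\psi'/\psi$ we assume
$$\mathbf E\varepsilon=0,\qquad \mathbf E\varepsilon^2=\sigma^2<\infty,\qquad c_0=\sup|\Lambda'|<\infty. \tag{2.3}$$
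In particular $I=\mathbf E\Lambda^2(\varepsilon)$ is finite. All these conditions occur in KLR. We add one that makes the model fully nonparametric:

**(D)** The measure $\mu$ is nonatomic, and every indicator function is the limit in measure of a uniformly bounded sequence of finite linear combinations of the $e_k$.

This holds in the Example; see Section 7.1.

An estimator $T$ is *unbiased at* $f$ if $\mathbf E_fT=\theta(f)$. A sequence $T_n$ is *efficient at* $f$ if
$$n\,\mathbf E_f\{T_n-\theta(f)\}^2\to\|\gamma\|^2/I. \tag{2.4}$$
This is the mean square notion of Section 6.2 of KLR. Section 7.2 explains why it is the relevant one here. The letter $C$ denotes a generic finite constant.

## 3. Construction of an unbiased estimator

Put $\ell_t(y)=\psi(y-t)/\psi(y)$. By Taylor's formula,
$$|\log\ell_t(y)-t\Lambda(y)|\le c_0t^2/2. \tag{3.1}$$
As $\mathbf E\ell_t(\varepsilon)=1$, it follows that $\mathbf Ee^{t\Lambda(\varepsilon)}\le e^{c_0t^2/2}$ for all $t$. Dominated convergence now shows that, in $L^2(\psi)$,
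$$t\mapsto\ell_t\ \text{ is continuous},\qquad (\ell_t-1)/t\to\Lambda\ \text{ as }t\to0. \tag{3.2}$$
For every $k\in L^2(\psi)$ we have $\mathbf Ek(\varepsilon+t)=\mathbf Ek(\varepsilon)\ell_t(\varepsilon)$.

Let $\mathcal L\subset L^2(\psi)$ be the closed linear span of the $\ell_t$. It contains $1$ and $\Lambda$. Let $h$ be the projection of the function $y\mapsto y$ onto $\mathcal L$. Then
$$\mathbf Eh(\varepsilon+t)=t\quad\text{for all }t\in\mathbb R. \tag{3.3}$$
Every solution of (3.3) in $L^2(\psi)$ has projection $h$. Consequently
$$\tau^2:=\mathbf Eh^2(\varepsilon)=\mathbf E\varepsilon h(\varepsilon)=\min\{\mathbf Ek^2(\varepsilon):\ \mathbf Ek(\varepsilon+t)=t\text{ for all }t\}. \tag{3.4}$$
By (3.2) and (3.3), $\mathbf Eh(\varepsilon)\Lambda(\varepsilon)=1$. Hence
$$1/I\le\tau^2\le\sigma^2. \tag{3.5}$$
Equality holds on the left if and only if $h=\Lambda/I$, and on the right if and only if $h(y)=y$. In both cases $h$ is Lipschitz.

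We now use $h$ in place of the score in the one-step estimator, and split the sample as in Schick (1986) and Klaassen (1987). Divide the indices into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a half $H$ of size $N$, let
$$\tilde g=\sum_{k\le m_0}\Big\{\frac1{n-N}\sum_{i\notin H}Y_ie_k(X_i)\Big\}e_k, \tag{3.6}$$
where $m_0\to\infty$ and $m_0/n\to0$. Define
$$T_H=\langle\tilde g,\gamma\rangle+\frac1N\sum_{i\in H}\gamma(X_i)\,h\big(Y_i-\tilde g(X_i)\big),\qquad \hat\theta_n=\sum_H\frac{|H|}n\,T_H. \tag{3.7}$$

## 4. The main theorem

**Theorem 1.** *Let the assumptions of Section 2 hold.*

(i) *Let $n\ge1$ and $f^\circ\in L^2(\nu)$. Suppose that $T$ is unbiased at $f^\circ+p$ for every finite linear combination $p$ of the $\varphi_k$. Then*
$$\mathbf{Var}_{f^\circ}T\ge\tau^2\|\gamma\|^2/n. \tag{4.1}$$
*Up to null sets, exactly one such $T$ gives equality.*

(ii) *If $h$ is Lipschitz, then at every $f\in L^2(\nu)$ the estimator $\hat\theta_n$ is unbiased and*
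$$n\,\mathbf{Var}_f\,\hat\theta_n\to\tau^2\|\gamma\|^2. \tag{4.2}$$

(iii) *Suppose only that $\mathbf Eh^2(\varepsilon+t)<\infty$ for all $t$, as is the case when $\Lambda$ is bounded. Truncate the values of $\tilde g$ to $[-c,c]$. Then $\hat\theta_n$ is unbiased whenever $Kf$ is bounded, and* (4.2) *holds whenever $|Kf|\le c$.*

**Proof.** (i) Write $\mathbf E^\circ$ for expectation under $f^\circ$, and let $\varepsilon_i=Y_i-(Kf^\circ)(X_i)$. We may assume $\mathbf E^\circ T^2<\infty$. For bounded measurable $u$, the likelihood ratio of the regression function $Kf^\circ+u$ is
$$L_u=\prod_{i=1}^n\ell_{u(X_i)}(\varepsilon_i).$$
With $M(s,t)=\mathbf E\ell_s(\varepsilon)\ell_t(\varepsilon)$ we have
$$\mathbf E^\circ L_uL_v=\Big\{\int M(u,v)\,d\mu\Big\}^n,\qquad M(s,0)=M(0,t)=1. \tag{4.3}$$
The function $M$ is continuous. Hence bounded convergence in measure of $u$ implies $L^2$ convergence of $L_u$.

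Unbiasedness gives
$$\mathbf E^\circ T(L_u-1)=\langle u,\gamma\rangle \tag{4.4}$$
for all finite linear combinations $u$ of the $e_k$. By (D), this extends to $u=t1_A$ for every real $t$ and measurable $A$.

Partition $A$ into sets $A_1,\dots,A_m$ of equal measure, and put $Z_{ij}=1_{A_j}(X_i)\{\ell_t(\varepsilon_i)-1\}$. Then
$$\sum_{j=1}^m(L_{t1_{A_j}}-1)=\sum_{j=1}^m\ \sum_{\emptyset\ne B\subset\{1,\dots,n\}}\ \prod_{i\in B}Z_{ij}. \tag{4.5}$$
The $Z_{ij}$ are centered, those with different $i$ are independent, and $Z_{ij}Z_{ij'}=0$ for $j\ne j'$. So all the products in (4.5) are mutually orthogonal. The sum of those with $|B|\ge2$ has second moment
$$m\sum_{q=2}^n\binom nq\Big[\frac{\mu(A)}m\{M(t,t)-1\}\Big]^q,$$
which tends to zero as $m\to\infty$ with $n$ fixed. Summing (4.4) over $j$ and passing to the limit, we obtain
$$\mathbf E^\circ\Big[T\sum_{i=1}^n1_A(X_i)\{\ell_t(\varepsilon_i)-1\}\Big]=t\,\langle1_A,\gamma\rangle.$$

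Now $t=\mathbf E\varepsilon\{\ell_t(\varepsilon)-1\}$, and the closed span of the $\ell_t-1$ consists of the centered elements of $\mathcal L$. By bilinearity and continuity,
$$\mathbf E^\circ\Big[T\sum_{i=1}^nv(X_i)k(\varepsilon_i)\Big]=\langle v,\gamma\rangle\,\mathbf E\varepsilon k(\varepsilon) \tag{4.6}$$
for all $v\in L^2(\mu)$ and all centered $k\in\mathcal L$.

Take $v=\gamma$ and $k=h$, and set $W=n^{-1}\sum_i\gamma(X_i)h(\varepsilon_i)$. By (3.4) and (4.6), $\mathbf E^\circ TW=\tau^2\|\gamma\|^2/n=\mathbf E^\circ W^2$. Therefore
$$\mathbf{Var}_{f^\circ}T=\frac{\tau^2\|\gamma\|^2}n+\mathbf E^\circ\{T-\theta(f^\circ)-W\}^2. \tag{4.7}$$
By (3.3), the statistic $\theta(f^\circ)+W$ is unbiased whenever $K(f-f^\circ)$ is bounded. This proves (i).

(ii) Fix $f$, let $\varepsilon_i$ be the true errors, and put $u=g-\tilde g$. By (2.2),
$$\mathbf E\|u\|^2\le Cm_0/n+\sum_{k>m_0}\langle g,e_k\rangle^2\to0. \tag{4.8}$$
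Given $\tilde g$, the mean of $T_H$ is $\langle\tilde g,\gamma\rangle+\langle u,\gamma\rangle=\theta(f)$, by (3.3). Let $w(t)=\mathbf E\{h(\varepsilon+t)-h(\varepsilon)\}^2$. Conditional independence gives
$$\mathbf E\Big\{T_H-\theta(f)-\frac1N\sum_{i\in H}\gamma(X_i)h(\varepsilon_i)\Big\}^2\le\frac CN\,\mathbf E\int w(u)\,d\mu. \tag{4.9}$$
Since $w(t)\le Ct^2$, the right side is finite and $o(1/n)$. Combining the two halves yields unbiasedness and (4.2).

(iii) For $|t|\le b$, (3.1) gives $\ell_t\le e^{c_0b^2}(\ell_b+\ell_{-b})$. Hence, for every measurable $k$,
$$\sup_{|t|\le b}\mathbf Ek^2(\varepsilon+t)\le C\int k^2(\ell_b+\ell_{-b})\psi.$$
The right side is finite for $k=h$, so $w$ is locally bounded. Approximating $h$ in this weighted norm by continuous functions with compact support shows that $w(t)\to0$ as $t\to0$.

If $g$ is bounded, $u$ has a nonrandom bound, and unbiasedness and (4.9) follow as before. If $|g|\le c$, truncation does not increase $|u|$, so (4.8) persists. Bounded convergence then gives $\mathbf E\int w(u)\,d\mu\to0$. Finally, if $\Lambda$ is bounded, then so is each $\ell_t$, and the moment condition is automatic. ∎

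## 5. Error densities that admit unbiased efficient estimation

Let $\hat\psi$ be the characteristic function of $\varepsilon$. The decisive condition is
$$\mathbf E\Lambda(\varepsilon+t)=It\quad\text{for all }t. \tag{5.1}$$
Two families of densities illustrate the extremes in (3.5). The first is
$$\psi(y)=\frac{e^{-y^2/2}}{d\,\Theta(y)},\qquad\Theta(y)=\sum_{j\in\mathbb Z}e^{-(y+jd)^2/2},\qquad d>0. \tag{5.2}$$
The second is the generalized logistic family
$$\psi\propto F^{\lambda_1}(1-F)^{\lambda_2},\qquad F(y)=\frac1{1+e^{-(y+y_0)}},\qquad\lambda_1,\lambda_2>0, \tag{5.3}$$
where $y_0$ makes the mean zero. The logistic density has $\lambda_1=\lambda_2=1$. In both families all moments are finite and all derivatives of $\Lambda$ of positive order are bounded.

**Theorem 2.** *Let the assumptions of Section 2 hold.*

(i) *A sequence of estimators that is unbiased everywhere and efficient at some $f$ exists if and only if* (5.1) *holds. In that case $\hat\theta_n$ is unbiased and efficient at every $f$.*

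(ii) *Suppose that $\hat\psi$ has finitely many real zeros. Then* (5.1) *holds if and only if $\psi(y)\propto\exp\{-cy^2/2+p(y)\}$, where $c>0$ and $p$ is a real linear combination of functions $\cos\omega y$ and $\sin\omega y$ with $\hat\psi(\omega)=0$. If there are no real zeros,* (5.1) *holds only for normal $\psi$.*

(iii) *The densities* (5.2) *are not normal and satisfy* (5.1)*. They have $I=1$ and $\sigma^2\ge d^2/12$.*

(iv) *The densities* (5.3) *have $\tau^2=\sigma^2$. For them* (4.1) *holds even if, for each $p$, the estimator is only unbiased at $f^\circ+sp$ for $s$ in some neighborhood of zero depending on $p$.*

**Proof.** (i) Since $\Lambda\in\mathcal L$, and $h$ is the only solution of (3.3) in $\mathcal L$, condition (5.1) says that $h=\Lambda/I$. This is equivalent to $\tau^2=1/I$. Now apply Theorem 1.

(ii) By (3.2), the left side of (5.1) has derivative $I$ at zero. So (5.1) holds as soon as that side is proportional to $t$. For a density of the stated form, $\Lambda(y)=cy-p'(y)$ and $\mathbf Ep'(\varepsilon+t)=0$. This proves sufficiency.

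Conversely, differentiating (5.1) gives
$$\int\{\Lambda'(y)-I\}\psi(y-t)\,dy=0\quad\text{for all }t.$$
We use the following form of Wiener's theorem (Rudin (1991), Theorem 9.3). If the convolution of a bounded function with an integrable function vanishes, then the distributional Fourier transform of the first is supported by the zeros of the Fourier transform of the second.

Thus $\Lambda'-I$ has a Fourier transform with finite support. Being bounded, it is almost everywhere a trigonometric sum whose frequencies are zeros of $\hat\psi$. None of these frequencies is $0$. Integration gives $\Lambda(y)=Iy+c'-p'(y)$ with $p$ as stated, and $\mathbf E\Lambda(\varepsilon)=0$ forces $c'=0$.

(iii) We have $\sum_j\psi(y+jd)=1/d$. Hence $\psi$ is a density and $\varepsilon$ is uniform modulo $d$, which excludes normality. The density is symmetric, and $\Lambda(y)=y+(\log\Theta)'(y)$ with $\log\Theta$ smooth and periodic. Therefore
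$$\mathbf E\Lambda(\varepsilon+t)=t+\frac1d\int_0^d(\log\Theta)'(y)\,dy=t.$$
This gives (5.1) with $I=1$. Since $\psi\le1/d$, its variance is at least that of a uniform law on an interval of length $d$.

(iv) Here
$$\ell_t=e^{-\lambda_1t}(1-F+Fe^{-t})^{-\lambda_1-\lambda_2}.$$
This is holomorphic in the strip $|\operatorname{Im}t|<\pi/2$, and bounded on its compact subsets uniformly in $y$. The derivative $\ell^{(i)}=\partial_t^i\ell_t|_{t=0}$ belongs to $\mathcal L$ and is a polynomial in $F$ of exact degree $i$. Polynomials in $F$ are dense in $L^2(\psi)$, because $F$ is bounded and strictly increasing. So $\mathcal L=L^2(\psi)$ and $h(y)=y$.

If $\mathbf E^\circ T^2<\infty$ and $u$ is bounded, the function $s\mapsto\mathbf E^\circ TL_{su}$ is real analytic on $\mathbb R$. Unbiasedness near $s=0$ therefore implies unbiasedness for all $s$. ∎

By (iv), unbiasedness on any ellipsoid around $f^\circ$ forces the constant $\sigma^2$ for logistic errors, no matter how fast its positive semiaxes decrease. Within (5.3) the price can be arbitrarily high. Indeed $F(\varepsilon)$ has a beta law, and for $\lambda_2=1$ this gives $I=\lambda_1/(\lambda_1+2)$ and $\sigma^2\ge\lambda_1^{-2}$.

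Both inequalities in (3.5) can be strict. Take the equal mixture of two logistic densities centered at $\pm1$. Its score is bounded, so (5.1) fails. Its characteristic function has a simple zero at $\pi/2$. Hence $\sin(\pi y/2)$ is orthogonal to $\mathcal L$ but not to $y$, and $\tau^2<\sigma^2$.

## 6. The least bias of an efficient estimator

In this section $\mu$ is Lebesgue measure on $[0,1]$ and the $e_k$ are the sines in (1.1). For $\beta>1/2$ and $Q>0$ let
$$|g|_\beta^2=\sum_k(k+1)^{2\beta}\langle g,e_k\rangle^2,\qquad\mathcal F=\{f:|Kf|_\beta\le Q\}. \tag{6.1}$$
For the cable, $\beta=2$ gives a ball in $L^2$. The maximal bias of $T_n$ is $\delta_n=\sup_{f\in\mathcal F}|\mathbf E_fT_n-\theta(f)|$.

We assume in addition that $\varepsilon$ has all moments and that $\Lambda^{(j)}$ exists and is bounded for each $j\ge1$. The function $a(t)=\mathbf E\Lambda(\varepsilon+t)/I$ has $a(0)=0$ and $a'(0)=1$. We suppose that
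$$r=\min\{j\ge2:a^{(j)}(0)\ne0\}$$
is finite, and put
$$\alpha=r(\beta-\tfrac12)+1. \tag{6.2}$$
For logistic errors $\Lambda(\varepsilon)$ is uniform on $(-1,1)$ and $\Lambda'=(1-\Lambda^2)/2$. This gives $\mathbf E\Lambda''(\varepsilon)=0$ and $\mathbf E\Lambda'''(\varepsilon)=-1/15$. So $r=3$, and $\alpha=11/2$ in the Example.

**Theorem 3.** *Under these assumptions, let $|Kf^\circ|_\beta<Q$.*

(i) *If $T_n$ is efficient at $f^\circ$, then $n^\alpha\delta_n\to\infty$.*

(ii) *For every sequence $\omega_n\to\infty$ there are estimators that satisfy* (2.4) *uniformly on $\mathcal F$ and have $\delta_n=O(\omega_nn^{-\alpha})$.*

(iii) *If $\psi$ is of the form* (5.3) *and $\delta_n$ decreases faster than every power of $n$, then*
$$\liminf_n n\,\mathbf E_{f^\circ}\{T_n-\theta(f^\circ)\}^2\ge\sigma^2\|\gamma\|^2.$$

**Proof.** We begin with a construction used in both lower bounds. It replaces the higher derivatives of Bhattacharyya (1946) by finite differences along narrow bumps.

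Put $V=T_n-\theta(f^\circ)$, which we may assume square integrable under $f^\circ$, and $Q'=Q-|Kf^\circ|_\beta$. Then
$$|\mathbf E^\circ VL_u-\langle u,\gamma\rangle|\le\delta_n\quad\text{whenever }|u|_\beta\le Q'. \tag{6.3}$$
For sine polynomials this is the definition of $\delta_n$. In general the sine series of $u$ converges uniformly, and (4.3) permits passage to the limit.

Fix an integer $q\ge1$ and a nonzero smooth function $\chi$, with $0\le\chi\le1$ and compact support in $(0,1)$. For $0\le j<m$ let $\chi_j(x)=\chi(mx-j)$. We have $|\chi_j|_\beta\le Cm^{\beta-1/2}$. For integer $\beta$ this follows from Parseval's identity, and for other $\beta$ from Hölder's inequality. Choose $c_1>0$, independent of $m$, so that $\eta=c_1m^{1/2-\beta}$ satisfies $q\eta|\chi_j|_\beta\le Q'$. Define
$$D_{ij}=\eta^{-i}\sum_{s=0}^i(-1)^{i-s}\binom is L_{s\eta\chi_j},\qquad1\le i\le q.$$
By (6.3),
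$$\big|\mathbf E^\circ VD_{ij}-1_{\{i=1\}}\langle\chi_j,\gamma\rangle\big|\le2^i\eta^{-i}\delta_n. \tag{6.4}$$

Bumps with different indices have disjoint supports, so (4.3) gives $\mathbf E^\circ D_{ij}D_{i'j'}=0$ for $j\ne j'$. If $m\to\infty$ and $n/m$ stays bounded, then, uniformly in $j$,
$$\mathbf E^\circ D_{ij}D_{i'j}=\frac nm\Big\{\mathbf E\big[\ell^{(i)}(\varepsilon)\ell^{(i')}(\varepsilon)\big]\int\chi^{i+i'}+o(1)\Big\}+O\Big(\frac{n^2}{m^2}\Big). \tag{6.5}$$

To see this, note that $M$ is infinitely differentiable, by (3.1) and the bounds on the $\Lambda^{(j)}$. Put $\Phi(s,t)=\int M(s\eta\chi_j,t\eta\chi_j)\,d\mu$. The left side of (6.5) is a mixed difference, and hence a weighted average of $\eta^{-i-i'}\partial_s^i\partial_t^{i'}\Phi^n$ over $[0,q]^2$. On this square $\Phi=1+O(\eta/m)$, so $\Phi^n\to1$. Each derivative of $\Phi$ of order $k\ge1$ is $O(\eta^k/m)$. In the chain rule, the term $n\Phi^{n-1}\partial_s^i\partial_t^{i'}\Phi$ gives the main term of (6.5). Every other term contains at least two differentiated factors, and contributes $O(n^2/m^2)$.

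(i) Suppose that $n^\alpha\delta_n$ is bounded along a subsequence, and restrict attention to it. For $v\in L^2(\mu)$ write $S(v)=\sum_iv(X_i)\Lambda(\varepsilon_i)$. If $v$ is a sine polynomial, expanding the product and using (3.2) gives
$$\mathbf E^\circ\{n(L_{v/n}-1)-S(v)\}^2\le o(n)+n^2\sum_{k\ge2}\binom nk(C/n^2)^k=o(n).$$
Since $\alpha>1$, we have $n\delta_n\to0$. Together with (6.3) and $\mathbf E^\circ V^2=O(1/n)$, this yields $\mathbf E^\circ VS(v)\to\langle v,\gamma\rangle$. By approximation in $L^2(\mu)$ the same holds for $v=\gamma$. Expanding the square and using efficiency, we find
$$n\,\mathbf E^\circ\{V-S(\gamma)/(nI)\}^2\to0. \tag{6.6}$$

Fix $\xi>0$ and take $q=r$ and $m=\lceil\xi n\rceil$. Let $D=\sum_js_jD_{rj}$, where $s_j$ is the sign of $a^{(r)}(0)\gamma(j/m)$. By (6.5), $\mathbf E^\circ D^2=O(n)$.

We have $\mathbf E^\circ S(\gamma)L_u=nI\int\gamma\,a(u)\,d\mu$. The $r$th difference of $a$ at zero with step $t$ equals $a^{(r)}(0)t^r+O(|t|^{r+1})$. As $\gamma$ is continuous, (6.6) gives
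$$\mathbf E^\circ VD=\frac{\mathbf E^\circ S(\gamma)D}{nI}+o(1)\ \to\ |a^{(r)}(0)|\int|\gamma|\int\chi^r>0.$$
On the other hand, (6.4) gives $\mathbf E^\circ VD\le(2/c_1)^rm^\alpha\delta_n$. Thus $\liminf n^\alpha\delta_n\ge c_2\xi^{-\alpha}$, with $c_2>0$ independent of $\xi$. Letting $\xi\downarrow0$ gives a contradiction.

(iii) Take $m=n^2$. For real $b_1,\dots,b_q$, not all zero, let $D=\sum_j\gamma(j/m)\sum_ib_iD_{ij}$. By (6.4) and (6.5),
$$\mathbf E^\circ VD\to b_1\|\gamma\|^2\int\chi,\qquad\frac1n\mathbf E^\circ D^2\to\|\gamma\|^2\sum_{i,i'}b_ib_{i'}\,\mathbf E\big[\ell^{(i)}(\varepsilon)\ell^{(i')}(\varepsilon)\big]\int\chi^{i+i'}.$$
Put $k=\sum_ib_i\ell^{(i)}$, so that $b_1=\mathbf E\varepsilon k(\varepsilon)$. Apply the Schwarz inequality and then let $\chi\uparrow1$ on $(0,1)$. This gives
$$\liminf n\,\mathbf E^\circ V^2\ge\|\gamma\|^2\,\frac{\{\mathbf E\varepsilon k(\varepsilon)\}^2}{\mathbf Ek^2(\varepsilon)}.$$
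By the proof of Theorem 2(iv), such $k$ are dense among the centered elements of $L^2(\psi)$. Let $k$ tend to the identity function.

(ii) We add $U$-statistic corrections in the manner of Robins *et al.* (2008). All bounds below are uniform on $\mathcal F$. Choose
$$m_0=\lfloor n^{1/(2\beta+1)}\rfloor,\qquad m=\big\lceil\max(\sqrt n,\ n\omega_n^{-1/\alpha})\big\rceil,$$
so that $m_0\le m=o(n)$. Let $\Pi$ be the projection onto the span of $e_0,\dots,e_m$. Its kernel satisfies $\int\Pi^2(x,x')\,dx'\le Cm$.

For a half $H$, take $\tilde g$ from (3.6), and put $u=g-\tilde g$ and $R_i=Y_i-\tilde g(X_i)$. Both $|u|$ and $|\Pi u|$ are bounded by $\zeta=\sqrt2\sum_k|\langle u,e_k\rangle|$. The Marcinkiewicz–Zygmund inequality for the first $m_0+1$ coefficients, and the Schwarz inequality for the others, give for each $p\ge2$
$$(\mathbf E\zeta^p)^{1/p}\le C_p\big(m_0n^{-1/2}+m_0^{1/2-\beta}\big)\le C_pn^{-b},\qquad b=\frac{\beta-1/2}{2\beta+1}. \tag{6.7}$$
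Fix an integer $J\ge1$ with $b(J+1)\ge\alpha$. For $0\le l\le J$, define a kernel with arguments labeled $0,\dots,l$ by
$$\kappa_l=\frac1I\gamma(X_0)\Lambda^{(l)}(R_0)\prod_{s=1}^l\Pi(X_0,X_s)R_s\ -\ 1_{\{l=1\}}(\Pi\gamma)(X_1)R_1.$$
Let $U_l$ be its average over all ordered $(l+1)$-tuples of distinct observations in $H$. Put
$$T_H=\langle\tilde g,\gamma\rangle+\sum_{l=0}^J\frac{(-1)^l}{l!}U_l, \tag{6.8}$$
and combine the halves as in (3.7).

*Bias.* Given $\tilde g$, the mean of $U_l$ is $\int\gamma\,a^{(l)}(u)(\Pi u)^l-1_{\{l=1\}}\langle\gamma,\Pi u\rangle$. Let $z=u-\Pi u=g-\Pi g$. By Taylor's formula,
$$\mathbf E(T_H\mid\tilde g)-\theta(f)=\int\gamma\,\{a(z)-z\}+O(\zeta^{J+1}). \tag{6.9}$$
We have $|a(t)-t|\le C|t|^r$, and
$$\int|z|^r\le\|z\|_\infty^{r-2}\|z\|^2\le Cm^{(r-2)(1/2-\beta)-2\beta}=Cm^{-\alpha}.$$
By (6.7), the $L^2$ norm of (6.9) is $O(m^{-\alpha})$. This is both $O(\omega_nn^{-\alpha})$ and $o(n^{-1/2})$.

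*Variance.* We continue conditionally on $\tilde g$. The difference $U_0-(NI)^{-1}\sum_{i\in H}\gamma(X_i)\Lambda(\varepsilon_i)$ has variance at most $C\zeta^2/N$. For $l\ge1$, the Hoeffding decomposition gives
$$\mathbf{Var}\,U_l\le C\sum_{\emptyset\ne B\subset\{0,\dots,l\}}N^{-|B|}\,\mathbf E\kappa_{l,B}^2,$$
where $\kappa_{l,B}$ is the conditional mean of $\kappa_l$ given the arguments in $B$. Note that $\mathbf E(R_i^2\mid X_i)\le C(1+\zeta)^2$.

If $B$ consists of $0$ and $s$ other labels, then
$$\mathbf E\kappa_{l,B}^2\le C(1+\zeta)^{2s}\zeta^{2(l-s)}m^s.$$
If $B$ consists of $s$ nonzero labels, then
$$\kappa_{l,B}=\Big(\prod_{i\in B}R_i\Big)\int G(x)\prod_{i\in B}\Pi(x,X_i)\,dx,\qquad G=\gamma\,\{a^{(l)}(u)-1_{\{l=1\}}\}(\Pi u)^{l-s}.$$
Use that $\Pi$ is a contraction in one of the variables $X_i$, and the kernel bound in the others. This gives $\mathbf E\kappa_{l,B}^2\le C(1+\zeta)^{2s}m^{s-1}\|G\|_\infty^2$. Here $\|G\|_\infty\le C\zeta^{l-s}$ if $l\ge2$, and $\|G\|_\infty\le C\zeta$ if $l=1$. Altogether,
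$$\mathbf{Var}\,U_l\le CN^{-1}(1+\zeta)^{2l}(\zeta^2+m/N).$$
By (6.7) the expectation of this bound is $o(1/n)$.

The combined estimator therefore differs from $\theta(f)+(nI)^{-1}\sum_i\gamma(X_i)\Lambda(\varepsilon_i)$ by a term with second moment $o(1/n)$. This proves (2.4). ∎

## 7. Some comments on the conditions and on limit laws

**7.1. The conditions.** For the sine basis, the Fejér means of the odd periodic extension of an indicator are bounded by one and converge in $L^2$. So (D) holds for the cable. The same argument applies to the cosine and Fourier bases, and hence to direct regression and circular deconvolution.

We do not know whether the moment condition in Theorem 1(iii) always holds. It is not needed for (4.1), for its sharpness at each $f^\circ$, or for Theorems 2 and 3.

Condition (D) cannot simply be omitted. On $[0,1]$ take $e_0=\gamma=1$ and $e_k(x)=\sqrt2\cos2\pi(2k-1)x$ for $k\ge1$, with logistic errors. Use (3.7) with $\Lambda/I$ in place of $h$. In (3.6) take $m_0\asymp n^{1/3}$, and for $k\ge1$ center the responses at their average. The map
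$$(X_i,\varepsilon_i)\mapsto(X_i+\tfrac12\bmod1,\ -\varepsilon_i),\qquad i=1,\dots,n,$$
preserves the law of the sample and reverses the sign of the estimation error. So the estimator is unbiased at every $f$. If $\sum k^2\langle g,e_k\rangle^2<\infty$, its conditional bias is $O(\|u\|^2)$, with $\mathbf E\|u\|^4=O(n^{-4/3})$. The conditional variance is handled as in (4.9), so the estimator is also efficient at such $f$.

**7.2. Limit laws.** The restriction imposed by unbiasedness cannot be seen in limit distributions. Let $T_n$ be integrable with the optimal normal limit, and let $T_n^0$ be unbiased. Let $B_n$ be an independent Bernoulli variable with mean $p_n\to0$. Randomized debiasing, as in Rhee & Glynn (2015), gives the unbiased estimator $T_n+B_n(T_n^0-T_n)/p_n$, which has the same limit law as $T_n$. Its variance is still subject to (4.1), as one sees by averaging over $B_n$. This is why efficiency was defined by (2.4).

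**7.3. Series estimators.** KLR propose to improve the series estimator of $f$ by improving each of its coefficients. By Theorem 1, a series estimator with unbiased coefficients of orders $k\le m$ has integrated variance at least $\tau^2n^{-1}\sum_{k\le m}\rho_k^{-2}$. For logistic errors, any gain beyond the removal of the design variability must therefore come from biased coefficients.

## References

Barankin, E.W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477–501.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8**, 1–14.

Bonhomme, S., Jochmans, K. & Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Derumigny, A. & Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510–1533.

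Escanciano, J.C. & Terschuur, J.R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Godambe, V.P. & Joshi, V.M. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* **36**, 1707–1722.

Hansen, B.E. (2022). A modern Gauss–Markov theorem. *Econometrica* **90**, 1283–1294.

Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15**, 1548–1562.

Klaassen, C.A.J., Lee, E.-J. & Ruymgaart, F.H. (2005). Asymptotically efficient estimation of linear functionals in inverse regression models. *J. Nonparametr. Stat.* **17**, 819–831. Numbering as in arXiv:math/0212350.

Lei, L. & Wooldridge, J. (2022). What estimators are unbiased for linear models? arXiv:2212.14185.

Low, M.G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23**, 824–835.

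Port, S.C. & Stone, C.J. (1974). Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.* **2**, 225–247.

Pötscher, B.M. & Preinerstorfer, D. (2022). A modern Gauss–Markov theorem? Really? arXiv:2203.01425.

Rhee, C.-H. & Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

Stein, C. (1950). Unbiased estimates with minimum variance. *Ann. Math. Statist.* **21**, 406–415.
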